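# Bundle Selling with Square-Root Regret for Valuations of Any Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repeated selection of a bundle from $n$ items under changing costs, when an unknown supermodular valuation is observed only through noisy sales. Vainsencher, Dekel and Mannor gave an efficient strategy with regret $\tilde O(n^2T^{2/3})$ for valuations of degree two, and left higher degrees open. For every fixed degree $k$ we give a strategy with regret $\tilde O(n^{k/2+3/4}\sqrt T)$, which is $\tilde O(n^{7/4}\sqrt T)$ in degree two. The costs may be chosen adaptively, and each round takes time polynomial in $n$ and $\log T$. We also prove a lower bound of $\Omega(n^{k/2+1/2}\sqrt T)$ for large $T$. Up to a logarithm, the dependence on $T$ is therefore optimal, and the dependence on $n$ is within a factor $n^{1/4}$ of optimal in every degree.

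## 1. Introduction

In the bundle selling game of Vainsencher et al. (2011), a middleman is shown the current prices of $n$ items, buys some of them, and resells them together. The revenue is a noisy evaluation of an unknown supermodular function. Prices change over the $T$ rounds, and the middleman is compared with a rival who knows the valuation and picks the best bundle on every round.

Vainsencher et al. make learning possible by assuming that the valuation has a small degree $k$, so that it has $d=O(n^k)$ parameters. Their main theorem gives regret $\tilde O(n^2T^{2/3})$ in polynomial time for $k=2$. The exponent $2/3$ comes from separating exploration from exploitation. The restriction to $k=2$ comes from a projection onto the supermodular functions. This is a serious obstacle, since recognizing supermodularity is co-NP-hard from degree four onward (Gallo & Simeone, 1989). We remove both limitations and also lower the power of $n$, obtaining regret $\tilde O(n^{3/4}\sqrt{dT})$ in polynomial time.

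The game is a linear contextual bandit with $2^n$ arms. If computation is ignored, the general rates for that model are as follows.

- Optimism gives $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011).
- For contexts fixed in advance, the rate is $\tilde O(\sqrt{ndT})$ (Li et al., 2019).
- For adaptive contexts, the rate is $\tilde O(n^{1/4}d^{3/4}\sqrt T)$ (Jin, 2026).

Our bound equals the last of these for $k=2$ and is smaller for every $k\ge3$. The efficient method of Zhu et al. (2022) needs an oracle that optimizes arbitrary linear functions of the features, and here such an oracle would solve maximum cut.

Bandit submodular minimization (Hazan & Kale, 2012) and bandit convex optimization (Lattimore & György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026) compete with one fixed action, which is insufficient when prices move. We borrow threshold rounding from the first line of work, and Gaussian exploration shaped by curvature from the second. Our analysis follows the reduction of contextual bandits to online regression (Foster & Rakhlin, 2020; Foster et al., 2021). Foster et al. apply this reduction to concave rewards, but leave open the efficient computation of the exploration distribution.

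We add two ingredients. The first is a localization inequality, which shows that a rounded Gaussian carries more information about the valuation than convexity alone would give. The second is a way to work with estimates that are not supermodular. We either find a suitable Gaussian for the estimate, or find a linear inequality separating the estimate from the truth.

Section 2 fixes the model, Section 3 gives the algorithm and its regret bound, and Section 4 gives lower bounds. The longer proofs are in the appendices.

## 2. Setup

The items form the set $E=\{1,\dots,n\}$. On round $t$ the player sees non-negative costs $c_t$ with $\sum_i c_t(i)\le1$. These may depend on the valuation distribution and on all previous rounds. The player selects $S_t\subseteq E$ and earns $f_t(S_t)-c_t(S_t)$, where $c_t(S)=\sum_{i\in S}c_t(i)$. The function $f_t:2^E\to[0,1]$ is a fresh draw from a fixed distribution, and only $f_t(S_t)$ is revealed.

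The mean $f=\mathbb Ef_t$ is supermodular, that is, $f(S\cup S')+f(S\cap S')\ge f(S)+f(S')$ for all $S,S'$. It is convenient to use the submodular loss $h_t=c_t-f$, which takes values in $[-1,1]$. The expected regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(h_t(S_t)-\min_S h_t(S)\Big).$$

### 2.1. Valuations of low degree

The class $F_k$ consists of the functions $f(S)=\sum_{A:A\cap S\ne\emptyset}g(A)$ with $g(A)=0$ for $|A|>k$. Equivalently, $f(\emptyset)=0$ and $f$ is a polynomial of degree at most $k$ in the indicator vector $\mathbf 1_S$. We require only the mean $f$ to lie in $F_k$. Put
$$d=\sum_{j=0}^k\binom nj,\qquad \chi(S)=\big((-1)^{|A\cap S|}\big)_{|A|\le k}\in\mathbb R^d .$$
Then $f(S)=\langle\theta^*,\chi(S)\rangle$, and $\|\theta^*\|\le1$ by Parseval's identity. For the current costs $c$, a parameter $\theta$ predicts the loss $h_\theta(S)=c(S)-\langle\theta,\chi(S)\rangle$. If $\|\theta\|\le2$, then $|h_\theta|\le3\sqrt d$.

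Unmarked norms are Euclidean or operator norms, and $\|x\|_V^2=x^\top Vx$. The letter $C$ denotes an absolute constant that may change between occurrences. For $T\ge2$, set
$$N=dT,\qquad \gamma=\frac{n^{1/4}\sqrt{T/d}}{\log N},\qquad \Lambda=40d,\qquad b=\frac1{2\gamma\Lambda\sqrt n}.$$
Our regret bound will be $CnT/\gamma$, which holds trivially if $\gamma<n$. We therefore assume $\gamma\ge n$. Define $\kappa\ge1$ by $e^{\kappa^2/4}=2\gamma\Lambda n/b$, so that $\kappa^2\le C\log N$.

### 2.2. Selection via Gaussian rounding

For $x\in\mathbb R^n$ let $Y_\lambda(x)=\{i:x_i>\lambda\}$. Extend a set function $u$ to $\mathbb R^n$ by
$$\tilde u(x)=\int_0^1u(Y_\lambda(x))\,d\lambda,\qquad \bar u(x)=\tilde u(x)+\Lambda\sum_i\operatorname{dist}(x_i,[0,1]).$$
On the unit cube this is the extension of Lovász (1983), and $\bar u(\mathbf 1_S)=u(S)$.

To *round* the Gaussian $\mathcal N(\mu,\Sigma)$, draw $X=\mu+Z$ from it, draw an independent uniform $\lambda\in[0,1]$, and return $Y_\lambda(X)$. Write
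$$\Psi_u(m)=\mathbb E\,\bar u(m+Z),\qquad G_u=\nabla\Psi_u(\mu),\qquad H_u=\nabla^2\Psi_u(\mu),\qquad L=\Sigma^{-1}.$$

**Lemma 1.** *Let $|u|\le3\sqrt d$ and $\Sigma\succ0$.*

1. *Every row sum of $H_u$ is non-negative.*
2. *For $i\ne j$ we have $|(H_u)_{ij}|\le2\Lambda p_{ij}$, where $p_{ij}$ is the density of $X_i-X_j$ at zero.*
3. *If $u$ is submodular, then $(H_u)_{ij}\le0$ for $i\ne j$, and $\bar u$ is convex.*

The proof is in Appendix A.

We call the Gaussian *balanced* for $u$ if

- **(B1)** $\mu\in[-1,2]^n$, $\Sigma\succeq b^2I$, and $\Sigma_{ii}\le4$ for all $i$;
- **(B2)** $\|\gamma G_u\|\le1$ and $\|\gamma H_u-L\|\le1/n$;
- **(B3)** $\gamma(H_u)_{ij}\le1/n$ for all $i\ne j$.

Condition (B2) is an approximate form of the stationarity condition for a variational Gaussian approximation to $e^{-\gamma\bar u}$ (Opper & Archambeau, 2009). Condition (B3) is the only consequence of submodularity that we require of an estimate.

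## 3. An efficient algorithm for every degree

Algorithm 1 maintains a least squares estimate $\theta$ and a matrix $V$. The operation $\mathrm{Update}(x,y)$ first replaces $V$ by $V+xx^\top$, and then replaces $\theta$ by $\theta+V^{-1}x\,(y-\langle x,\theta\rangle)$.

There are three components. Step A.1 looks for a balanced Gaussian. If it fails, it returns a direction in which the estimate is too small, and A.2 corrects the estimate with an artificial observation. Step A.3 records the actual sale. We use $\beta^2=C_0d\log N$ for a sufficiently large absolute constant $C_0$, and $K=\lceil2\beta^4\rceil$.

> **Algorithm 1** Bundle selection by balanced Gaussians
>
> **Input:** horizon $T$, degree $k$. Set $\theta=0$ and $V=dI$.
>
> For $t=1,\dots,T$:
>
> 1. Observe $c_t$.
> 2. **A.1:** Run the procedure of Lemma 3 on $(\theta,c_t)$.
> 3. **A.2:** If it returns a direction $a$, set $x=a/(\beta\|a\|_{V^{-1}})$, call $\mathrm{Update}(x,\langle x,\theta\rangle+1)$, and return to line 2.
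> 4. Round the returned Gaussian and play the resulting bundle $S_t$.
> 5. **A.3:** Call $\mathrm{Update}(\chi(S_t),f_t(S_t))$.
>
> If A.2 has been executed $K$ times in total, give up and play $\emptyset$ from then on.

**Theorem 2.** *Suppose that the expected valuation is supermodular and belongs to $F_k$. Against any adaptive choice of costs, Algorithm 1 satisfies*
$$R_T\le C\,n^{3/4}\sqrt{dT}\,\log(dT).$$
*For fixed $k$ this is $O(n^{k/2+3/4}\sqrt T\log(nT))$, and every round takes time polynomial in $n$ and $\log T$.*

Time is measured in arithmetic operations and draws of standard uniform and Gaussian variables. The running time claim follows from the cap $K$ and the next lemma, which is proved in Appendix A.

**Lemma 3.** *For fixed $k$, a deterministic procedure takes $(\theta,c)$, runs in time polynomial in $n$ and $\log T$, and returns one of the following:*

1. *a Gaussian balanced for $h_\theta$, in which case also $\|\theta\|\le2$;*
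2. *a unit vector $a$ with $\langle a,\theta^*-\theta\rangle\ge\eta$, where $\eta=N^{-C}$ does not depend on $C_0$.*

The procedure never decides whether the estimate is supermodular, and it may return a Gaussian for an estimate that is not. This is why the hardness of recognition does not affect it.

### 3.1. Bounding the expected regret

Fix a round with true loss $h$, a parameter with $\|\theta\|\le2$, and a Gaussian balanced for $h_\theta$. Let $S$ be the rounded bundle and let $S^*$ minimize $h$. Define
$$\rho^2=\mathbb E\big(h(S)-h_\theta(S)\big)^2,\qquad v=\mathbf 1_{S^*}-\mu,\qquad r=\|v\|_L,$$
$$Q=n+\sum_{i<j}|L_{ij}|\,\mathbb E(X_i-X_j)^2 .$$
By (B1), $\|v\|_\infty\le2$. The four lemmas of this subsection are proved in Appendix B.

The first says that strongly coupled coordinates stay close together.

**Lemma 4.** $Q\le Cn\kappa^2$.

The second is the localization inequality. Applying Cauchy–Schwarz directly would bound its two left sides by multiples of $\rho r$ and $\rho r^2$. The improvement comes from moving only the coordinates that lie near the threshold.

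**Lemma 5.** *We have*
$$|\langle G_h-G_{h_\theta},v\rangle|\le3\rho\,r^{1/2}Q^{1/4},\qquad |v^\top(H_h-H_{h_\theta})v|\le5\rho\,r^{3/2}Q^{1/4}.$$

The third adds a curvature term to the tangent inequality. Bounds of this kind underlie the method of Lattimore & György (2023).

**Lemma 6.** *With $s=1/(4\kappa(1+r))$,*
$$\Psi_h(\mu)-h(S^*)\le-\langle G_h,v\rangle-\frac s4\,v^\top H_hv+2\operatorname{tr}(\Sigma H_h)+\frac{5n}\gamma .$$

Together they bound the regret of a round by the prediction error on the bundle played.

**Proposition 7.** *We have*
$$\mathbb E\,h(S)-h(S^*)\le\frac{20n}\gamma+C\gamma\sqrt n\,\kappa^2\rho^2 .$$

*Proof.* By (B2), the bound $\|v\|^2\le4n$, and Lemma 5,
$$-\langle G_h,v\rangle\le\frac{2\sqrt n}\gamma+3\rho r^{1/2}Q^{1/4},\qquad v^\top H_hv\ge\frac{r^2-4}\gamma-5\rho r^{3/2}Q^{1/4}.$$
Let $u=h-h_\theta$. Then $\bar h-\bar h_\theta=\tilde u$ and $\mathbb E\tilde u(X)^2\le\rho^2$. Differentiating the Gaussian density gives
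$$\operatorname{tr}(\Sigma H_h)=\operatorname{tr}(\Sigma H_{h_\theta})+\mathbb E\big[\tilde u(X)(Z^\top LZ-n)\big]\le\frac{n+4}\gamma+\sqrt{2n}\,\rho .$$
We also have $\mathbb Eh(S)\le\Psi_h(\mu)$, $sr\le1/4$, and $r^2/(1+r)\ge r-1$. Lemma 6 therefore yields
$$\mathbb Eh(S)-h(S^*)\le\frac{18n}\gamma+3\sqrt n\,\rho+4\rho Q^{1/4}\sqrt r-\frac r{16\kappa\gamma}.$$
For every $r\ge0$, the last two terms sum to at most $64\kappa\gamma\sqrt Q\,\rho^2$. Finally, use $3\sqrt n\rho\le2n/\gamma+2\gamma\rho^2$ and Lemma 4. □

It remains to show that the artificial observations do not damage the regression. Let $\rho_t$ be the value of $\rho$ on round $t$, with $\rho_t=0$ once the algorithm has given up.

**Lemma 8.** *The algorithm gives up with probability at most $1/T$, and $\mathbb E\sum_t\rho_t^2\le Cd\log N$.*

*Proof.* (Of Theorem 2) Apply Proposition 7 on each round, conditionally on the past and the current costs. Giving up contributes at most $2$ to the expected regret. By Lemma 8,
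$$R_T\le\frac{20nT}\gamma+C\gamma\sqrt n\,d\log^2N+2 .$$
Substituting the value of $\gamma$ completes the proof. □

Suppose that the interactions are known to lie in a given family of sets of size at most $k$, closed under taking subsets and containing the singletons. Restricting $\chi$ to this family gives Theorem 2, by the same proof, with $d$ equal to the size of the family.

## 4. Lower bounds

Lower bounds for general linear bandits do not apply directly, because our environment controls only $n$ costs and the valuation must be supermodular. The costs are nevertheless enough to present on the order of $n^{k-1}$ separate linear problems, each with on the order of $n$ unknowns.

**Theorem 9.** *For every $k\ge1$ there is $c_k>0$ with the following property. If $n\ge2k+1$ and $T\ge n^{3k+5}$, then every strategy has*
$$R_T\ge c_k\,n^{(k+1)/2}\sqrt T$$
*on some instance. In this instance the costs are fixed in advance, and every realized valuation is monotone, supermodular and in $F_k$.*

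The remaining factor $n^{1/4}$ cannot be removed by sharpening Proposition 7 or by choosing another exploration distribution in it. The product of the two coefficients in that proposition is $\tilde O(n^{3/2})$, and this is necessary already in degree two.

**Proposition 10.** *Let $n\ge4$ be even, $0<A\le1/(16\sqrt n)$ and $B\ge0$. There are costs $c$ and a submodular prediction $\hat h$ of degree two with the following property. Suppose that a distribution of bundles satisfies*
$$\mathbb Eh(S)-\min h\le A+B\,\mathbb E\big(h(S)-\hat h(S)\big)^2$$
*for all $h=c-f$, where $f\in F_2$ is supermodular with values in $[0,1]$. Then $AB\ge n^{3/2}/80$.*

Both results are proved in Appendix C.

## 5. Conclusions and open questions

Bundle selling admits $\sqrt T$ regret in polynomial time for every fixed degree. Neither separate exploration rounds nor projections onto supermodular functions are needed.

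We have not determined the exact power of $n$, which lies between $k/2+1/2$ and $k/2+3/4$. By Proposition 10, a better upper bound would have to use more about the estimates than their total squared prediction error. It is also open whether adaptive costs make the game harder than costs fixed in advance.

## A. Proofs of Gaussian rounding properties

*Proof.* (Of Lemma 1) The function $\bar u$ is Lipschitz, and almost everywhere
$$\partial_i\bar u(x)=\begin{cases}-\Lambda,&x_i<0,\\ u(\{j:x_j\ge x_i\})-u(\{j:x_j>x_i\}),&0<x_i<1,\\ \Lambda,&x_i>1.\end{cases}$$
The middle value lies in $[-\Lambda,\Lambda]$, so $\|\nabla\bar u\|\le\Lambda\sqrt n$. Also $\partial_i\Psi_u(m)=\mathbb E\,\partial_i\bar u(m+Z)$.

A translation along $\mathbf 1$ preserves the order of the coordinates, so $\partial_i\bar u$ is non-decreasing in that direction. This gives part 1.

As $x_j$ increases, $\partial_i\bar u$ changes only when $x_j$ passes $x_i$, and then by at most $2\Lambda$. This gives part 2.

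If $u$ is submodular, that change is non-positive, so $(H_u)_{ij}\le0$. Together with part 1, this makes $H_u$ diagonally dominant with non-negative diagonal, for every $\mu$ and $\Sigma$. Thus $\Psi_u$ is convex, and letting $\Sigma\to0$ shows that $\bar u$ is convex. □

*Proof.* (Of Lemma 3) We use the idea of Hinder (2018) that a cutting plane method finds either a stationary point or a witness of non-convexity. If $\|\theta\|>2$, return $a=-\theta/\|\theta\|$. From now on assume $\|\theta\|\le2$.

**The objective.** Let $\omega\sim\mathcal N(0,I)$. On the convex set
$$\mathcal Z=\{(\mu,B):\ \mu\in[-1,2]^n,\ B=B^\top\succeq bI,\ \|Be_i\|\le2\text{ for all }i\}$$
define
$$J_\theta(\mu,B)=\gamma\,\mathbb E\,\bar h_\theta(\mu+B\omega)-\log\det B .$$
We use the Frobenius inner product for $B$. Every point of $\mathcal Z$ satisfies (B1) with $\Sigma=B^2$. The function $J_\theta$ is affine in $\theta$, and $J_{\theta^*}$ is convex by Lemma 1.

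Since $B\succeq bI$, differentiating the Gaussian density bounds the derivatives of $J_\theta$ on $\mathcal Z$, up to order three, by $N^C$. The same holds for its coefficients as an affine function of $\theta$. Let $M=N^C$ bound the gradient, the Hessian and the diameter of $\mathcal Z$.

Gaussian integration by parts gives
$$\nabla_\mu J_\theta=\gamma G_{h_\theta},\qquad \nabla_BJ_\theta=W-B^{-1}=\tfrac12(DB+BD),\qquad D=\gamma H_{h_\theta}-B^{-2}.$$
Here $W$ is the symmetric part of $\gamma\mathbb E[\nabla\bar h_\theta(\mu+B\omega)\,\omega^\top]$, so $\|W\|\le\gamma\Lambda\sqrt n=1/(2b)$. Working in an eigenbasis of $B$ shows that $\|D\|_F\le\|\nabla_BJ_\theta\|_F/b$. Hence (B2) holds whenever $\|\nabla J_\theta\|\le\delta:=b/n$.

To produce the second kind of output, it suffices to find an affine function of the parameter that has gradient norm at most $N^C$, is non-negative at $\theta^*$, and is at most $-N^{-C}$ at $\theta$. Its normalized gradient is then the required $a$. Call such a function a *separator*.

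**The search.** Put $\tau=\min\{b^2,1/(4M)\}$ and $\alpha=\tau\delta^2/(4M^2)$. First examine $z_0=(\frac12\mathbf 1,I/(\Lambda n))\in\mathcal Z$. Then run the ellipsoid method from a ball of radius $4\sqrt n$ containing $\mathcal Z$. At a center outside $\mathcal Z$, cut by a violated constraint. At a center $z_j\in\mathcal Z$, examine $z_j$ and keep the half-space $\langle\nabla J_\theta(z_j),z-z_j\rangle\le0$. Continue until the volume is below that of $\alpha\mathcal Z$. Since $\mathcal Z$ contains a ball of radius $1/2$, this takes $O(n^4\log N)$ steps.

Stop early if an examined point has gradient norm at most $\delta$. If (B3) holds at that point, return its Gaussian. If (B3) fails for a pair $i,j$, then $\theta'\mapsto-\gamma(H_{h_{\theta'}})_{ij}$ is a separator by Lemma 1.

**If the search does not stop early.** Let $\bar z=(\mu,B)$ be the examined point with the smallest value, and let $z'=\bar z-\tau\nabla J_\theta(\bar z)$. We check that $z'\in\mathcal Z$.

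We have $J_\theta(z_0)\le\gamma(3\sqrt d+1)+n\log(\Lambda n)$, and $\det B\le2^n$ by Hadamard's inequality. Since $\gamma\ge n$, the inequality $J_\theta(\bar z)\le J_\theta(z_0)+1$ implies, for $X=\mu+B\omega$,
$$\sum_i\mathbb E\operatorname{dist}(X_i,[0,1])\le\frac{6\sqrt d+2+\log(2\Lambda n)}\Lambda\le\frac12 .$$
Thus $\mathbb E|X_i-\frac12|\le1$, which gives $\mu_i\in[-\frac12,\frac32]$ and $\|Be_i\|\le\sqrt{\pi/2}$. The step has length at most $1/4$, so it preserves the constraints on $\mu$ and on $\|Be_i\|$. The map $x\mapsto x+\tau/x$ is increasing on $[b,\infty)$, so
$$B+\tau B^{-1}-\tau W\succeq\big(b+\tau/(2b)\big)I .$$
Therefore $z'\in\mathcal Z$, and smoothness gives $J_\theta(z')\le J_\theta(\bar z)-\tau\delta^2/2$.

By the volume bound, some point of $z'+\alpha(\mathcal Z-z')\subseteq\mathcal Z$ was discarded. This must have happened at an examined center $z_j$, so $\langle\nabla J_\theta(z_j),z'-z_j\rangle\ge-\alpha M^2$. Consequently
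$$J_\theta(z')-J_\theta(z_j)-\langle\nabla J_\theta(z_j),z'-z_j\rangle\le-\tau\delta^2/4 .$$
We find such a $j$ by trying all examined centers. With $z'$ and $z_j$ fixed, the left side is affine in the parameter, and it is non-negative at $\theta^*$ by convexity. It is therefore a separator.

**Evaluating the integrals.** For nonempty $A$, the extension $\tilde u$ of the monomial $u(S)=\mathbf 1[A\subseteq S]$ is $\min_{i\in A}x_i$ clipped to $[0,1]$. Thus $\mathbb E\bar h_\theta(X)$ is a sum of polynomially many Gaussian integrals of affine functions over polyhedra in dimension at most $k$.

To evaluate one of them within $2^{-p}$, where $p\ge\log N$, standardize the Gaussian and truncate to a cube of side $O_k(\sqrt p)$. Replace the density by its Taylor polynomial of degree $O_k(p)$ and integrate exactly. For fixed $k$ this takes time polynomial in $p$. Derivatives are obtained by finite differences.

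Run the gradient test and the test of (B3) at half their stated thresholds, adjusting $\alpha$ accordingly. Every inequality used above then has slack at least $N^{-C}$, so $p=O_k(\log N)$ suffices. Errors of this size in the gradient of a separator are also harmless, since $\|\theta^*-\theta\|\le3$. □

## B. Proofs of the regret lemmas

*Proof.* (Of Lemma 4) Write $\sigma_{ij}^2=\operatorname{Var}(X_i-X_j)\in[2b^2,16]$ and $m_{ij}=\mu_i-\mu_j\in[-3,3]$. By (B2), (B3) and Lemma 1, we have $L_{ij}\le2/n$ for $i\ne j$ and $(L\mathbf 1)_i\ge-1$. Now
$$n=\mathbb E\,Z^\top LZ=\sum_i(L\mathbf 1)_i\Sigma_{ii}-\sum_{i<j}L_{ij}\sigma_{ij}^2,$$
so $-\sum_{i<j}L_{ij}\sigma_{ij}^2\le5n$. Since $|L_{ij}|\le-L_{ij}+4/n$, it follows that $\sum_{i<j}|L_{ij}|\sigma_{ij}^2\le37n$.

It remains to bound $\sum_{i<j}|L_{ij}|m_{ij}^2$. The pairs with $|m_{ij}|\le\kappa\sigma_{ij}$ contribute at most $37n\kappa^2$. For any other pair, $p_{ij}\le b^{-1}e^{-\kappa^2/2}$. Lemma 1 and (B2) then give $|L_{ij}|\le1/n+2\gamma\Lambda p_{ij}\le2/n$, so these pairs contribute at most $9n$. □

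*Proof.* (Of Lemma 5) Assume $r>0$, since otherwise $v=0$. Let $q$ be the density of $X$, and put
$$\zeta(x)=v^\top L(x-\mu),\qquad F_\lambda(x)=(h-h_\theta)(Y_\lambda(x)).$$
Then $\int_0^1\mathbb EF_\lambda(X)^2\,d\lambda=\rho^2$.

For a smooth vector field $w$ whose derivatives grow at most polynomially, define
$$\mathcal Dw=-q^{-1}\operatorname{div}(qw)=w^\top L(x-\mu)-\operatorname{div}w .$$
Two integrations by parts give the standard identity
$$\mathbb E(\mathcal Dw)^2=\mathbb E\Big[w^\top Lw+\sum_{i,j}\partial_iw_j\,\partial_jw_i\Big].\tag{1}$$
Since $\mathcal Dv=\zeta$ and $\mathcal D(\zeta v)=\zeta^2-r^2$, differentiating $q$ with respect to its mean gives
$$\begin{aligned}\langle G_h-G_{h_\theta},v\rangle&=\int_0^1\mathbb E[F_\lambda\,\mathcal Dv]\,d\lambda,\\ v^\top(H_h-H_{h_\theta})v&=\int_0^1\mathbb E[F_\lambda\,\mathcal D(\zeta v)]\,d\lambda .\end{aligned}\tag{2}$$

**Localizing the field.** The function $F_\lambda$ is constant on each orthant with vertex $\lambda\mathbf 1$. By the divergence theorem on these orthants, $\mathbb E[F_\lambda\mathcal Dw]$ depends on each $w_i$ only through its values on the hyperplane $x_i=\lambda$. We may therefore replace the fields $v$ and $\zeta v$ in (2) by $w$ and $\zeta w$, where $w$ depends on $\lambda$ through
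$$w_i(x)=v_i\exp\Big(-\frac{(x_i-\lambda)^2}{2\ell^2}\Big),\qquad \ell=\frac{\sqrt Q}r .$$

Let $\mathcal E=w^\top Lw+\sum_i(\partial_iw_i)^2$. For fixed $x$, integration over $\lambda\in\mathbb R$ gives
$$\int\mathcal E\,d\lambda=\sqrt\pi\,\ell\sum_{i,j}L_{ij}v_iv_je^{-(x_i-x_j)^2/(4\ell^2)}+\frac{\sqrt\pi\,\|v\|^2}{2\ell}.$$
Using $|v_i|\le2$ and $1-e^{-y}\le y$, we obtain
$$\int\mathcal E\,d\lambda\le\sqrt\pi\Big[\ell r^2+\frac2\ell\Big(n+\sum_{i<j}|L_{ij}|(x_i-x_j)^2\Big)\Big].\tag{3}$$
At $x=X$, the right side has expectation $3\sqrt\pi\,r\sqrt Q\le6r\sqrt Q$.

**The first bound.** The Jacobian of $w$ is diagonal, so (1) and (3) give $\int\mathbb E(\mathcal Dw)^2d\lambda\le6r\sqrt Q$. Apply Cauchy–Schwarz in (2).

**The second bound.** For the field $\zeta w$, the integrand on the right of (1) is
$$\zeta^2\mathcal E+(v^\top Lw)^2+2\zeta\sum_i(Lv)_i\,w_i\,\partial_iw_i .$$
The last term integrates to zero over $\lambda\in\mathbb R$. The middle term is at most $r^2\mathcal E$. For every affine function $y$ of $X$,
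$$\mathbb E[\zeta^2y^2]\le\big(\mathbb E\zeta^4\,\mathbb Ey^4\big)^{1/2}\le3r^2\,\mathbb Ey^2 .$$
Applying this to each term of (3) gives $\int\mathbb E(\mathcal D(\zeta w))^2d\lambda\le24r^3\sqrt Q$. Apply Cauchy–Schwarz in (2) once more. □

*Proof.* (Of Lemma 6) Let $\varphi(t)=\Psi_h(\mu+tv)$ and $H(t)=\nabla^2\Psi_h(\mu+tv)$. We first show that
$$\tfrac12H(0)-\gamma^{-1}I\preceq H(t)\preceq2H(0)+\gamma^{-1}I\qquad(0\le t\le s).\tag{4}$$
This is immediate if $r=0$, so assume $r>0$.

The distributional Hessian of the convex function $\bar h$ is a positive semidefinite matrix-valued measure $\nu$. With $q$ and $\zeta$ as in the previous proof,
$$H(t)=\int\pi_t\,q\,d\nu,\qquad \pi_t=e^{t\zeta-t^2r^2/2}.$$
For every real $t$ and unit vector $y$,
$$y^\top H(t)y=\mathbb E\big[\langle\nabla\bar h(X+tv),y\rangle\,y^\top LZ\big]\le\Lambda\sqrt n/b .$$

Let $0\le t\le s$, so that $tr\le1/(4\kappa)$. Where $|\zeta|\le\kappa r$, we have $\frac12\le\pi_t\le2$. Elsewhere, $\pi_t\le e^{-\kappa^2/4}(\pi_{\kappa/r}+\pi_{-\kappa/r})$. The second region therefore contributes at most $2e^{-\kappa^2/4}(\Lambda\sqrt n/b)I\preceq\gamma^{-1}I$ to each of $H(t)$ and $H(0)$. This proves (4).

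Now take the tangent inequality for $\bar h$ at $X+sv$, evaluate it at $\mathbf 1_{S^*}=\mu+v$, and average. Gaussian integration by parts gives
$$h(S^*)\ge\varphi(s)+(1-s)\varphi'(s)-\operatorname{tr}(\Sigma H(s)).$$
Since $\varphi(s)\ge\varphi(0)+s\varphi'(0)$, it follows that
$$h(S^*)\ge\varphi(0)+\varphi'(0)+(1-s)\int_0^sv^\top H(t)v\,dt-\operatorname{tr}(\Sigma H(s)).$$
Apply (4), together with $s\le1/4$, $\|v\|^2\le4n$ and $\operatorname{tr}\Sigma\le4n$. □

*Proof.* (Of Lemma 8) Let $P=\|\theta^*-\theta\|_V^2$ and $U=\log\det(V/d)$. Initially $P\le d$ and $U=0$. For a call $\mathrm{Update}(x,y)$, define the following from the values before the call:
$$\Delta=\langle x,\theta^*-\theta\rangle,\qquad \varepsilon=y-\langle x,\theta^*\rangle,\qquad \tau=\|x\|_{V^{-1}}^2 .$$
By the Sherman–Morrison formula, the call changes $P$ by $\varepsilon^2-(\varepsilon+\Delta)^2/(1+\tau)$. It increases $U$ by $\log(1+\tau)$.

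Let $W$ be the running sum of $\Delta^2$ over the calls made in A.3. Index time by the calls, and stop just after $P$ first exceeds $\beta^2$. We claim that $\exp(P+W/4-U)$ is a supermartingale up to this time.

*A call in A.3.* Here $\tau\le1$, because $V\succeq dI$. Given the past and $S_t$, the variable $\varepsilon$ has mean zero and lies in an interval of length one. Since $\tau\varepsilon^2/(1+\tau)\le\log(1+\tau)$, the exponent increases by at most
$$-\frac{2\varepsilon\Delta+\Delta^2}{1+\tau}+\frac{\Delta^2}4 .$$
By Hoeffding's lemma, the logarithm of the expected multiplier is at most
$$\frac{\Delta^2}{2(1+\tau)^2}-\frac{\Delta^2}{1+\tau}+\frac{\Delta^2}4\le0 .$$

*A call in A.2.* Lemma 3 and $P\le\beta^2$ give $\eta\|x\|\le\Delta\le1$. Here $\varepsilon=1-\Delta\in[0,1]$, so $P$ increases by at most $\tau/(1+\tau)\le\log(1+\tau)$. The exponent does not increase, which proves the claim. We also record that $\|x\|\le1/\eta$ and $\tau=\beta^{-2}$ for these calls.

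Up to and including the stopping time, bounding the determinant by the trace gives $U\le d\log(1+T+K\eta^{-2})$. Choose $C_0$ so that
$$d+\log T+d\log(1+T+K\eta^{-2})<\beta^2 .\tag{5}$$
This is possible because the left side is at most $Cd\log(C_0N)$.

By Ville's inequality, with probability at least $1-1/T$ we have $P+W/4\le d+\log T+U<\beta^2$ throughout. On this event the process is never stopped, and $W\le4\beta^2$. Nor does the algorithm give up, since $K$ calls in A.2 would imply $U\ge K\log(1+\beta^{-2})\ge\beta^2$, contrary to (5).

Outside this event we still have $W\le9dT$, because $\|\theta\|\le2$ at the start of every call in A.3. Hence $\mathbb E\sum_t\rho_t^2=\mathbb EW\le4\beta^2+9d$. □

## C. Proofs of the lower bounds

*Proof.* (Of Theorem 9) We use Assouad's method.

**The instances.** Let $m=\lfloor(n-1)/2\rfloor$. Choose disjoint sets $U,W$ of $m$ items each, and a further item $o$. Put
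$$P=\binom m{k-1},\qquad a=\frac1{8n},\qquad \delta=c_0\sqrt{P/T},$$
where $c_0\le1/16$ is a small absolute constant. Since $T\ge n^8P^3$, we have $\delta mP\le a/2$.

Take one unknown bit $\sigma_{A,i}$ for each $A\subseteq U$ of size $k-1$ and each $i\in W$. Let the $\xi_t$ be independent with density $8\sin^2(4\pi x)$ on $[0,1/4]$, and set
$$f_t(S)=\xi_t\Big(\mathbf 1[o\in S]+\frac{|S|}n\Big)+a|S\cap U|+\delta\sum_{A,i}\sigma_{A,i}\mathbf 1[A\cup\{i\}\subseteq S].$$
Each $f_t$ is monotone, supermodular, in $F_k$, and takes values in $[0,1]$.

The rounds cycle through the $P$ sets $A$. On a round of type $A$, every item costs $a$, with a surcharge of $2a$ on $U\setminus A$ and of $\delta/2$ on $W$. These costs sum to at most one. Since $\mathbb E\xi_t=1/8$, the expected profit of $S$ is
$$\tfrac18\mathbf 1[o\in S]+a|S\cap A|-a|S\cap(U\setminus A)|+\delta\sum_{A',i}\sigma_{A',i}\mathbf 1[A'\cup\{i\}\subseteq S]-\tfrac\delta2|S\cap W| .$$

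Call $S$ *regular* if $o\in S$ and $S\cap U=A$. Call $i\in W$ a *mistake* if $\mathbf 1[i\in S]\ne\sigma_{A,i}$. An irregular bundle has regret at least $a-\delta mP\ge a/2\ge m\delta/2$. A regular bundle has regret exactly $\delta/2$ per mistake. So every bundle has regret at least $\delta/2$ per mistake.

**Limiting irregular play.** Modify the strategy so that, after $D=\lceil m\delta T/a\rceil$ irregular bundles, it plays only regular ones. If this switch occurs, regret at least $m\delta T/2$ has already been incurred, and at most that much is added afterwards. The modification therefore at most doubles the regret.

**The information about one bit.** The Hellinger affinity of two densities $p,p'$ is $\int\sqrt{pp'}$. The square root of the density of $\xi_t$ is Lipschitz with bounded support. Hence the laws of $\xi_t$ and $\xi_t+x$ have affinity at least $1-Cx^2$.

Flip a single bit $\sigma_{A,i}$. Given the bundle played, one minus the affinity of the two observation laws is

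- at most $C\delta^2$ on a regular round of type $A$;
- zero on any other regular round;
- at most $Cn^2\delta^2$ on an irregular round.

Along every history these quantities sum to at most $C\delta^2(2T/P+n^2D)$. Using $D\le1+4n^2\delta T$ and $T\ge n^8P^3$, this is at most $7Cc_0^2$, which is at most $1/8$ for small $c_0$.

Backward induction over the rounds, using $(1-x)(1-y)\ge1-x-y$, shows that the two laws of the whole transcript have affinity at least $7/8$. Their total variation distance is therefore at most $1/2$.

For uniformly random bits, each $i\in W$ is thus a mistake with probability at least $1/4$ on every round. The modified strategy has average regret at least $m\delta T/8$. The original strategy therefore has regret at least $c_0m\sqrt{PT}/16$ for some $\sigma$. The theorem follows from $m\ge n/4$ and $P\ge(m/k)^{k-1}$. □

*Proof.* (Of Proposition 10) Let $\epsilon=4A$ and $u(S)=|S|(n-|S|)/n^2$. Draw $\sigma$ uniformly from the vectors in $\{-1,1\}^n$ with sum zero, and write $\sigma(S)=\sum_{i\in S}\sigma_i$. Define
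$$\hat h(S)=\epsilon\sqrt n\,u(S),\qquad h_\sigma(S)=\hat h(S)-\frac{\epsilon\,\sigma(S)^2}{n^{3/2}}-\frac{\epsilon\,\sigma(S)}n .$$
The function $h_\sigma$ is a linear function plus a cut function with weights $\epsilon n^{-3/2}(1+\sigma_i\sigma_j)\ge0$, so it is submodular. Adding an item changes it by at most $2\epsilon/\sqrt n\le1/(2n)$. With $c(i)=1/(2n)$, the valuation $c-h_\sigma$ therefore satisfies the hypotheses. Evaluating at $\{i:\sigma_i=1\}$ shows that $\min h_\sigma\le-\epsilon/2$.

For a fixed $S$, we have $\mathbb E\sigma(S)=0$ and $\mathbb E\sigma(S)^2=n^2u(S)/(n-1)$. Hoeffding's comparison with sampling with replacement, applied to the smaller of $S$ and its complement, gives
$$\mathbb E\sigma(S)^4\le3\min(|S|,n-|S|)^2\le3n^2u(S).$$
Consequently
$$\mathbb E_\sigma h_\sigma(S)\ge\tfrac12\epsilon\sqrt n\,u(S),\qquad \mathbb E_\sigma\big(h_\sigma(S)-\hat h(S)\big)^2\le10\epsilon^2u(S)/n .$$

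Let $u_0$ be the mean of $u(S)$ under the given distribution of bundles. Averaging the assumed inequality over $\sigma$ yields
$$2A+\tfrac12\epsilon\sqrt n\,u_0\le A+10B\epsilon^2u_0/n .$$
This forces $u_0>0$ and $10B\epsilon/n\ge\sqrt n/2$, that is, $AB\ge n^{3/2}/80$. □
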